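# Rank and cancellation in canonical approximations of the log-normal stochastic Galerkin matrix

Claude

*Autonomous unpublished manuscript*

We ask how many elementary tensors are needed to approximate the stochastic Galerkin matrix of a log-normal diffusion problem in $d$ space dimensions with Hermite degree $p$. The approximation has to be spectrally equivalent to the matrix with a constant $C\ge2$, and no single term may exceed the matrix by more than a factor $\Lambda\ge C$. If $4d$ modes of the field are non-degenerate and the mesh resolves the length $p^{-1/2}$, the canonical rank is at least of order
$$\left(\frac{p}{\log C\cdot\min\{\log\Lambda,\sqrt p\}\,}\right)^{d/2}.$$
This order is attained for $C^2$ modes, a fixed number of random variables and $\log C\le\sqrt p$. Under these assumptions and for fixed $C$, spatial quadrature is therefore of optimal order $p^{d/2}$ among representations with bounded cancellation. The rank can be lowered to order $p^{d/4}$, but only by terms that are exponentially large in $\sqrt p$. Tensor trains reach the smaller order without cancellation.

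**Keywords:** stochastic Galerkin matrix, log-normal random field, canonical tensor format, lower bounds, stability
**AMS Subject Classifications:** 65N30, 35R60, 15A69, 65F08

## 1 Introduction

Let $D\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain. We consider
$$-\operatorname{div}(\kappa\nabla u)=f\ \text{ in the interior of }D,\qquad u=0\ \text{ on }\partial D,$$
with a random source $f$ and the log-normal conductivity
$$\kappa(\omega,x)=m(x)\exp\sum_{k\ge1}\Big(\psi_k(x)\theta_k(\omega)-\tfrac12\psi_k(x)^2\Big).\tag{1}$$
The $\theta_k$ are independent standard normal variables. The mean $m>0$ and the modes $\psi_k$ are continuous, and $\sum_k\psi_k^2$ is bounded. The main example is the Karhunen–Loève expansion of $\gamma=\log\kappa$.

Let $V_N\subset H_0^1(D)$ have the basis $\varphi_1,\dots,\varphi_N$, and put $B(x)=(\nabla\varphi_i(x)\cdot\nabla\varphi_j(x))_{ij}$. Let $\mathcal P_p$, $p\ge1$, be the space of univariate polynomials of degree at most $p$ with the Gaussian norm $\|v\|^2=\mathbb E\,v(\theta)^2$. Define the symmetric matrix $\Delta(t)$ on $\mathcal P_p$ by
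$$\langle\Delta(t)v,v\rangle=\mathbb E\big[e^{t\theta-t^2/2}v(\theta)^2\big]=\|v(\cdot+t)\|^2.\tag{2}$$
With degree $p$ in each of $\theta_1,\dots,\theta_K$, the stochastic Galerkin matrix is
$$\mathbf K=\int_D m(x)\,\boldsymbol\Delta(x)\otimes B(x)\,dx,\qquad \boldsymbol\Delta(x):=\bigotimes_{k=1}^K\Delta(\psi_k(x)).\tag{3}$$

Espig, Hackbusch, Litvinenko, Matthies and Wähnert [7] approximate $\mathbf K$ in the canonical format. They apply a spatial quadrature to a truncated tensor of expansion coefficients of $\kappa$, and bound the Frobenius error of that tensor independently of $K$ and $p$ [7, Theorem 3.1]. Their experiments show that recompression reduces the quadrature ranks considerably. They also compare the result with other tensor formats.

Our aim is to find out how far this approach can be improved when the error is measured on the matrix itself. We ask for a symmetric $\mathbf L$ with
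$$C^{-1}\mathbf K\preceq\mathbf L\preceq C\,\mathbf K\tag{4}$$
in the order of quadratic forms. This is the usual requirement on a preconditioner. It also holds, with $C=2$, whenever $\mathbf L$ reproduces the Galerkin solution for every right-hand side with relative energy error at most $1/2$.

A short canonical representation is of little use if its terms are huge and cancel each other. We therefore also require the quadratic form of each term to be at most $\Lambda$ times that of $\mathbf K$ in modulus. The least possible number of terms is denoted by $R(C,\Lambda)$. The lower bound needs two assumptions.

**Assumption 1.** *There are an interior point $x_*$ of $D$ and disjoint sets $G_0,\dots,G_3\subset\{1,\dots,K\}$, of $d$ elements each, such that every map $\Psi_i=(\psi_k)_{k\in G_i}$ is $C^1$ near $x_*$ and has an invertible Jacobian at $x_*$.*

**Assumption 2.** *For every $x\in D$, the space $V_N$ contains a nonzero function supported within distance $p^{-1/2}$ of $x$.*

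We verify Assumption 1, for all sufficiently large $K$, when $\gamma$ has a Gaussian covariance or a Matérn covariance of smoothness $\nu\ge1/2$. The upper bound needs only the following.

**Assumption 3.** *The modes $\psi_1,\dots,\psi_K$ extend to $C^2(\mathbb R^d)$ with $|\psi_k|,\ |\nabla\psi_k|,\ \|\nabla^2\psi_k\|_2\le b_k$. We fix $b\ge1$ with $\sum_{k\le K}b_k\le b$.*

Under all three assumptions and for fixed $K$, we prove
$$R(C,\Lambda)\asymp\left(\frac{p}{\log C\cdot\min\{\log\Lambda,\sqrt p\}}\right)^{d/2}\qquad\text{for }2\le C\le\min\{\Lambda,e^{\sqrt p}\}.\tag{5}$$
Thus the independence of $p$ in [7] does not extend to (4), however smooth the covariance is. A quadrature construction has the optimal order as long as $\Lambda=C$. Formula (5) gives the cancellation that any further recompression must introduce.

Tensor train constructions for $\mathbf K$ are given in [5, 6], and particular preconditioners for stochastic Galerkin systems are studied in [2, 12, 13, 15]. The conditioning of canonical representations is discussed in [3]. Large gaps between rank and non-negative rank are known for exact representations of the cyclic convolution tensor [1], whereas many such gaps disappear under approximation in norm [4]. The preprint [10, Section 9] quantifies, in the Frobenius norm and for other target tensors, the cancellation needed in sums of tree networks. We are not aware of an earlier determination of the canonical rank of $\mathbf K$ as a function of the cancellation.

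Three known ideas enter the proofs. Estimating how much of a tensor can be covered by one dominated elementary tensor is a standard method for non-negative ranks, see [8]. Lemma 4.2 is an exponentiated form of max-plus approximation by paraboloids [9, 11]. Finally, we shorten a convolution by evaluation and interpolation, as in [1].

Section 2 fixes the formats and collects properties of $\Delta(t)$. Section 3 proves the lower bound and verifies Assumption 1. Section 4 gives the matching construction, treats the Gaussian covariance uniformly in $K$, and compares with the tensor train format.

## 2 Tensor formats and Hermite matrices

### 2.1 Canonical representations with bounded cancellation

**Definition 2.1.** *Let $1<C\le\Lambda\le\infty$ and $C<\infty$. A $(C,\Lambda)$-representation of rank $R$ is a sum*
$$\mathbf L=\sum_{j=1}^R\mathbf L_j,\qquad\mathbf L_j=A_{j1}\otimes\dots\otimes A_{jK}\otimes B_j,$$
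*such that $\mathbf L$ is real symmetric and satisfies (4), and*
$$|\langle\mathbf L_j\mathbf v,\mathbf v\rangle|\le\Lambda\,\langle\mathbf K\mathbf v,\mathbf v\rangle\quad\text{for all }j\text{ and all real }\mathbf v\ne0.\tag{6}$$
*The least such $R$ is $R(C,\Lambda)$.*

The factors may be arbitrary real or complex matrices. They need not come from an approximation of $\kappa$. In our constructions they are real symmetric.

**Remark 2.2.** If all terms are positive semidefinite, (4) implies (6) with $\Lambda=C$. For $\Lambda=\infty$, condition (6) is void. In between, $\log\Lambda$ measures the number of digits lost. Indeed, suppose that the bounds (4) persist with $2C$ when any one term is multiplied by $1+\varepsilon$. Subtracting the two quadratic forms gives (6) with $\Lambda=2C/\varepsilon$.

A *tensor train (TT) representation* with ranks $r_1,\dots,r_K$ has the form
$$\mathbf L=\sum_{i_1\le r_1}\cdots\sum_{i_K\le r_K}A^{(1)}_{i_1}\otimes A^{(2)}_{i_1i_2}\otimes\dots\otimes A^{(K)}_{i_{K-1}i_K}\otimes B_{i_K}.$$
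We call it *positive* if all matrices on the right are positive semidefinite. We shall often use that $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$ imply $A\otimes B\preceq A'\otimes B'$.

### 2.2 The univariate factors

**Lemma 2.3.** *Let $a>0$.*

*(i) $\Delta(t)\preceq e^{2\sqrt p\,|t-t'|}\Delta(t')$ for all real $t,t'$.*

*(ii) For $|t|\le a$ and $v\in\mathcal P_p$,*
$$\mathbb E\big[\mathbf 1_{|\theta|>a+3\sqrt p}\;e^{t\theta-t^2/2}v(\theta)^2\big]\le2e^{-p/2}\langle\Delta(t)v,v\rangle .$$

*(iii) For $p\ge p_0(a)$ there are $v_y\in\mathcal P_p$, depending continuously on $y\in[-\frac12\sqrt p,\frac12\sqrt p]$, with*
$$\tfrac14e^{yt}\le\langle\Delta(t)v_y,v_y\rangle\le4e^{yt}\qquad\text{for }|t|\le a.$$

*Proof.* (i) The orthonormal Hermite polynomials satisfy $h_n'=\sqrt n\,h_{n-1}$, so differentiation has norm $\sqrt p$ on $\mathcal P_p$. Taylor's formula gives $\|v(\cdot+t)\|\le e^{\sqrt p|t|}\|v\|$. Now use (2).

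(ii) Put $s=\sqrt p$. By (i),
$$\mathbb E\big[e^{\pm s\theta}e^{t\theta-t^2/2}v^2\big]=e^{\pm st+s^2/2}\langle\Delta(t\pm s)v,v\rangle\le e^{as+5p/2}\langle\Delta(t)v,v\rangle .$$
The indicator is at most $e^{-as-3p}(e^{s\theta}+e^{-s\theta})$, which proves the claim.

(iii) Put $w=y/2$ and $g(\theta)=e^{w\theta-w^2/2}=\sum_n w^nh_n(\theta)/\sqrt{n!}$. Then
$$\|g(\cdot+t)\|=e^{wt+w^2/2}\ge e^{-a\sqrt p/4}.$$
For $n>p$ we have $|w|^n/\sqrt{n!}\le(\sqrt e/4)^n\le2^{-n}$. Hence the partial sum $g_p$ of degree $p$ satisfies
$$\|(g-g_p)(\cdot+t)\|\le\sum_{n>p}2^{-n}e^{a\sqrt n}\le\tfrac12e^{-a\sqrt p/4}$$
for $p\ge p_0(a)$. Take $v_y=e^{-w^2/2}g_p$. ∎

## 3 Lower bound for the canonical rank

### 3.1 Rank estimation

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. For all $2\le C\le\Lambda\le\infty$ with $C<\infty$,*
$$R(C,\Lambda)\ge c\left(\frac{p}{\log C\cdot\min\{\log\Lambda,\sqrt p\}}\right)^{d/2}.$$
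*The constant $c>0$ depends only on $D$ and the data in Assumption 1. In particular, it is independent of $p$, $K$, $V_N$, $C$ and $\Lambda$.*

The groups $G_1,G_2,G_3$ will show that each term is relevant only on a small part of the parameter space. The group $G_0$ will show that many terms are relevant at every place. The first statement rests on the following lemma.

**Lemma 3.2.** *Let $I=[-T,T]$, let $f:I\to\mathbb C$ be continuous and not identically zero, and put*
$$w(y,t)=\frac{|f(y)|e^{-yt}}{\max_{y'\in I}|f(y')|e^{-y't}}\in[0,1].$$
*Then $w(y,t')\le e^{2T|t-t'|}w(y,t)$. For $s>0$, let $\ell(t)$ be the normalised Lebesgue measure of $\{y\in I:w(y,t)\ge e^{-s}\}$. Then*
$$\int_{\mathbb R}\ell(t)^3\,dt\le 3s/T.$$

*Proof.* When $t$ is replaced by $t'$, numerator and denominator each change by a factor of at most $e^{T|t-t'|}$. This is the first claim.

If $w(y,t)$ and $w(y',t)$ both lie in $[e^{-s},1]$, then
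$$\big|\log|f(y)/f(y')|-(y-y')t\big|\le s.$$
This confines $t$ to an interval of length $2s/|y-y'|$. By Fubini's theorem,
$$\int_{\mathbb R}\ell^3\,dt\le\frac1{(2T)^3}\int_{I^3}\frac{2s\;dy_1dy_2dy_3}{\max_i y_i-\min_i y_i}=\frac sT\int_0^1\frac{6r(1-r)}r\,dr=\frac{3s}T .$$
Here $6r(1-r)$ is the density of the range of three independent uniform points in $[0,1]$. ∎

*Proof of Theorem 3.1.* Since $R\ge1$, we may assume that $p$ is large. Put $T=\frac12\sqrt p$, $I=[-T,T]$, $G'=G_1\cup G_2\cup G_3$ and $G=G_0\cup G'$.

Choose a closed ball $U$ around $x_*$ and a number $a\ge1$ with the following properties. The concentric ball of twice the radius lies in $D$, and $|\psi_k|,|\nabla\psi_k|\le a$ on it for $k\in G$. On $U$, each $\Psi_i$ is injective and its Jacobian determinant has modulus at least $1/a$.

Let $t_*=\Psi_0(x_*)$. For sufficiently small $q\in(0,1]$, the inverse $X$ of $\Psi_0|_U$ is defined on $t_*+[0,2q]^d$ and satisfies there
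$$|\psi_k(X(t))-\psi_k(X(t'))|\le\frac{|t-t'|_\infty}{2q}\qquad(k\in G).\tag{7}$$
Fix such a $q$ and put $U_0=X(t_*+[0,q]^d)$.

*Step 1: reduction to functions.* For $x\in U$ take $\varphi_x\in V_N$ from Assumption 2, normalised by $\int_Dm|\nabla\varphi_x|^2=1$. For $y\in I^G$ let $\mathbf v$ be the elementary tensor with factor $v_{y_k}$ from Lemma 2.3(iii) for $k\in G$, factor $1$ for $k\notin G$, and spatial factor $\varphi_x$.

We have $\langle\Delta(t)1,1\rangle=1$. On the support of $\varphi_x$, the function $y_k\psi_k$ differs from $y_k\psi_k(x)$ by at most $a/2$. With $c_1=(4e^{a/2})^{4d}$, formula (3) therefore gives
$$c_1^{-1}F\le\langle\mathbf K\mathbf v,\mathbf v\rangle\le c_1F,\qquad F=\exp\sum_{k\in G}y_k\psi_k(x).$$
Consider a $(C,\Lambda)$-representation of rank $R$. Then
$$r_j(y,x):=\frac{\langle\mathbf L_j\mathbf v,\mathbf v\rangle}F=g_j(x)\prod_{k\in G}f_{jk}(y_k)e^{-y_k\psi_k(x)}\tag{8}$$
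with some functions $g_j$ and continuous functions $f_{jk}$. We discard all terms in which some $f_{jk}$ vanishes identically. Put
$$\mu=\log(c_1C)\ge1,\qquad\lambda=\min\{\log(c_1\Lambda),T\}.$$
Conditions (4) and (6) yield
$$e^{-\mu}\le\sum_jr_j\le e^\mu,\qquad|r_j|\le c_1\Lambda\qquad\text{on }I^G\times U.\tag{9}$$

*Step 2: a local rank test.* Choose $c_2=c_2(d)>4$ such that
$$\sum_{0\ne\alpha\in\mathbb Z^d}e^{-(c_2/2-2)|\alpha|^2}<\tfrac14,$$
and let $n=\max\{1,\lfloor\sqrt{q\lambda/(c_2\mu)}\rfloor\}$.

Fix any $y'\in I^{G'}$ and $x\in U_0$. For $\alpha\in\{0,\dots,n-1\}^d$ define
$$y^\alpha=\Big(\frac Tn\alpha,\;y'\Big)\in I^{G_0}\times I^{G'},\qquad x^\alpha=X\Big(\Psi_0(x)+\frac{q\lambda}{Tn}\alpha\Big).$$
The points $x^\alpha$ are well defined because $\lambda\le T$. We claim that every set $\mathcal A$ of indices with
$$\tfrac12e^{-\mu}\le\Big|\sum_{j\in\mathcal A}r_j(y^\alpha,x^{\alpha'})\Big|\le2e^\mu\qquad\text{for all }\alpha,\alpha'\tag{10}$$
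has at least $n^d$ elements.

This is clear for $n=1$. Otherwise $\sigma:=q\lambda/n^2\ge c_2\mu$. By (8), $r_j(y^\alpha,x^{\alpha'})e^{\sigma\alpha\cdot\alpha'}$ is a function of $\alpha$ times a function of $\alpha'$. Hence the matrix
$$Z_{\alpha\alpha'}=e^{-\sigma|\alpha-\alpha'|^2/2}\sum_{j\in\mathcal A}r_j(y^\alpha,x^{\alpha'})$$
has rank at most $|\mathcal A|$. By (10), the sum of the off-diagonal moduli in any row, divided by the modulus of the diagonal entry, is at most
$$4e^{2\mu}\sum_{\alpha\ne0}e^{-c_2\mu|\alpha|^2/2}<1.$$
So $Z$ is invertible, which proves the claim.

By (9), the set of all indices satisfies (10). Therefore
$$R\ge n^d.\tag{11}$$

*Step 3: localisation of the terms.* In Steps 3 and 4 assume $\lambda<T$, so that $\lambda=\log(c_1\Lambda)\ge\mu$. Let $w_{jk}$ and $\ell_{jk}$ be the functions of Lemma 3.2 for $f_{jk}$, and put
$$W_j(y',x)=\min_{k\in G'}w_{jk}(y_k,\psi_k(x)).$$
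For fixed $x$, the modulus of (8) is maximised by maximising each factor separately. Thus (9) implies
$$|r_j(y,x)|\le e^\lambda\prod_{k\in G}w_{jk}(y_k,\psi_k(x))\le e^\lambda W_j(y',x).\tag{12}$$

Now let $(y',x)$ be uniformly distributed on $I^{G'}\times U_0$. We apply Hölder's inequality, the substitutions $t=\Psi_i(x)$, and Lemma 3.2. For every $s>0$ this gives
$$
\begin{aligned}
\mathbb P(W_j\ge e^{-s})&=\frac1{|U_0|}\int_{U_0}\prod_{k\in G'}\ell_{jk}(\psi_k(x))\,dx\\
&\le\frac1{|U_0|}\prod_{i=1}^3\Big(\int_U\prod_{k\in G_i}\ell_{jk}(\psi_k(x))^3dx\Big)^{1/3}\le\frac a{|U_0|}\Big(\frac{3s}T\Big)^d.
\end{aligned}
$$
With $s_0=(d+4)\lambda\ge1$ it follows that
$$\mathbb E\min\{1,e^{s_0}W_j\}\le\frac{3^da}{|U_0|\,T^d}\int_0^1(s_0-\log r)^d\,dr\le c_3\Big(\frac\lambda T\Big)^d.$$
Consequently there is a point $(y',x)$ at which
$$\Sigma:=\sum_j\min\{1,e^{s_0}W_j(y',x)\}\le c_3R\,(\lambda/T)^d.\tag{13}$$

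*Step 4: at this point $\Sigma\ge n^d$.* Suppose that $\Sigma<n^d$, and let $\mathcal A=\{j:W_j(y',x)\ge e^{-s_0}\}$. Then
$$|\mathcal A|<n^d,\qquad\sum_{j\notin\mathcal A}W_j(y',x)\le n^de^{-s_0}.$$
Form the points of Step 2 from $(y',x)$. By (7), $|\psi_k(x^{\alpha'})-\psi_k(x)|\le\lambda/(2T)$. The first part of Lemma 3.2 gives $W_j(y',x^{\alpha'})\le e^\lambda W_j(y',x)$. Using (12) and $n\le e^\lambda$, we obtain
$$\sum_{j\notin\mathcal A}|r_j(y^\alpha,x^{\alpha'})|\le e^{2\lambda}n^de^{-s_0}\le e^{-2\lambda}\le\tfrac12e^{-\mu}.$$
Together with (9), this shows that $\mathcal A$ satisfies (10), contrary to Step 2.

*Conclusion.* Use (11) if $\lambda=T$, and (13) with Step 4 if $\lambda<T$. Since $n\ge\frac12\sqrt{q\lambda/(c_2\mu)}$, in both cases
$$R\ge c\,n^d\Big(\frac T\lambda\Big)^d\ge c'\Big(\frac{T^2}{\mu\lambda}\Big)^{d/2}.$$
As $C,\Lambda\ge2$, we have $\mu\le c''\log C$ and $\lambda\le c''\min\{\log\Lambda,\sqrt p\}$. ∎

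**Remark 3.3.**

1. Fix $C$. If $\Lambda$ grows at most polynomially in $p$, the rank is at least of order $(p/\log p)^{d/2}$. A rank $O(p^{d/2-\sigma})$ with $\sigma>0$ forces $\log\Lambda\ge c\,p^{2\sigma/d}$.
2. The theorem concerns approximation of the operator, that is, all right-hand sides at once. It makes no statement about one fixed right-hand side, and it is consistent with the Frobenius estimate of [7]. We have not optimised the constant.

### 3.2 Stationary covariances

**Proposition 3.4.** *Let $\gamma$ have the covariance $\Gamma(x-x')$, where $\Gamma\not\equiv0$ is Lipschitz continuous on $\mathbb R^d$ and has a spectral density. Then the Karhunen–Loève modes satisfy Assumption 1 for all $K\ge K_0(\Gamma,D)$, with data independent of $K$. If $\Gamma\in C^2(\mathbb R^d)$, they also satisfy Assumption 3 for each $K$.*

*Proof.* Extend functions on $D$ by zero. For $0\ne g\in L^2(D)$, the Fourier transform $\hat g$ is real analytic and so vanishes only on a null set. Integrating $|\hat g|^2$ against the spectral density gives
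$$\langle\Gamma*g,g\rangle>0.\tag{14}$$
Thus all covariance eigenvalues $\lambda_k'$ are positive, and the modes are complete in $L^2(D)$. The formula $\psi_k=\Gamma*\psi_k/\lambda_k'$ extends them to $C^1(\mathbb R^d)$. If $\Gamma$ is $C^2$, its derivatives up to order two are bounded by positive definiteness, and Assumption 3 follows.

Let $E$ be a finite set of indices. We claim that the vectors $\nabla\psi_k(x)$, $k\notin E$, span $\mathbb R^d$ at all but at most $|E|$ interior points $x$.

Otherwise there are $|E|+1$ distinct interior points $x_i$ and vectors $e_i\ne0$ with $e_i\cdot\nabla\psi_k(x_i)=0$ for all $k\notin E$. Multiply the $e_i$ by scalars, not all zero, so that $\sum_ie_i\cdot\nabla\psi_k(x_i)=0$ holds for $k\in E$ as well. Then
$$H(z)=\sum_ie_i\cdot\nabla\Gamma(x_i-z)$$
is orthogonal to all modes, so it vanishes almost everywhere in $D$. Let $\rho$ be an even mollifier with sufficiently small support. The function $g(z)=\sum_ie_i\cdot\nabla\rho(x_i-z)$ is nonzero and supported in $D$, and $\Gamma*g=\rho*H$ vanishes on its support. This contradicts (14).

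Now choose $G_0,\dots,G_3$ successively. At each stage, let $E$ be the union of the previous groups, and apply the claim in the nonempty open set where their Jacobians are all invertible. ∎

## 4 Approximations of optimal rank

### 4.1 Construction

In this section we put
$$\mu=\log C,\qquad\lambda=\min\{\log\Lambda,\sqrt p\},\qquad S[g]=\int_Dg(x)m(x)B(x)\,dx.$$

**Theorem 4.1.** *Let Assumption 3 hold, and let $2\le C\le\min\{\Lambda,e^{\sqrt p}\}$. There is a constant $c$, depending only on $D$ and $b$, with the following properties.*

*(i) There is a $(C,C)$-representation with positive semidefinite factors and rank at most $c\,(p/\mu^2)^{d/2}$.*

*(ii) If $1\le J\le K$ and $\lambda\sum_{J<k\le K}b_k\le1$, then*
$$R(C,\Lambda)\le c\,J^{3d}\Big(\frac p{\mu\lambda}\Big)^{d/2}.\tag{15}$$

The choice $J=K$ is always allowed, so Theorems 3.1 and 4.1 together prove (5).

Part (i) is a quadrature. For (ii) we perturb each factor $\Delta(\psi_k(x))$ so that it becomes a sum of Gaussians in $x$ with centres on a common lattice. Products of such sums stay in a space of small dimension and can be interpolated exactly.

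**Lemma 4.2.** *Let $\beta\ge1$ and $\tau\ge2\beta$, and let $n\ge3$ be an integer. Let $\phi\in C^2(\mathbb R^d)$ satisfy $|\nabla\phi|\le\beta$ and $\|\nabla^2\phi\|_2\le\beta$. For $\alpha\in\{-2n,\dots,2n\}^d$ put*
$$a_\alpha=\Big(\frac\tau{2\pi n^2}\Big)^{d/2}\exp\inf_{\zeta\in\mathbb R^d}\Big[\phi(\zeta)+\frac\tau2\Big|\zeta-\frac\alpha n\Big|^2\Big].$$
*Then for all $z\in[-\frac12,\frac12]^d$,*
$$\Big|\log\sum_\alpha a_\alpha e^{-\tau|z-\alpha/n|^2/2}-\phi(z)\Big|\le7d\Big(\frac\beta\tau+\frac\tau{n^2}\Big).$$

*Proof.* Fix $z$ and put $u=n(z+\nabla\phi(z)/\tau)\in[-n,n]^d$. The function $\phi(\zeta)$ lies between the two quadratics
$$\phi(z)+\nabla\phi(z)\cdot(\zeta-z)\pm\tfrac\beta2|\zeta-z|^2.$$
Computing the infimum for these gives
$$-\frac{s_-}2|\alpha-u|^2\le\inf_\zeta[\,\cdots]-\frac\tau2\Big|z-\frac\alpha n\Big|^2-\phi(z)\le-\frac{s_+}2|\alpha-u|^2,\qquad s_\pm=\frac{\tau/n^2}{1\pm\beta/\tau}.\tag{16}$$
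After exponentiation, both bounds factor over the coordinates. It therefore suffices to estimate
$$\Theta=\sqrt{\frac s{2\pi}}\sum_{|i|\le2n}e^{-s(i-t)^2/2}\qquad\text{for }|t|\le n,\ s>0.$$

Let $\Theta_\infty$ be the same sum over all $i\in\mathbb Z$. Poisson summation and $e^{-r}\le1/r$ give
$$|\Theta_\infty-1|\le2\sum_{l\ge1}e^{-2\pi^2l^2/s}\le s/6.$$
For $s\ge1$, the largest term alone gives $\Theta_\infty\ge(2\pi)^{-1/2}e^{-s/8}$. Hence $|\log\Theta_\infty|\le2s$ for all $s>0$. Comparison with an integral and $n\ge3$ yield
$$0\le\Theta_\infty-\Theta\le e^{-sn^2/2}\le e^{-sn^2/4}\,\Theta_\infty.$$
Since $-\log(1-e^{-r})\le1/r$, we get $|\log\Theta|\le2s+4/(sn^2)$.

For $s=s_\pm$ this is at most $4\tau/n^2+6/\tau$. Replacing $s_\pm$ by $\tau/n^2$ in the prefactor changes the logarithm by at most $\beta/\tau$. Summing over the $d$ coordinates and using $\beta\ge1$ proves the lemma. ∎

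*Proof of Theorem 4.1.* By Lemma 2.3(i),
$$\boldsymbol\Delta(x)\preceq e^{2b\sqrt p\,|x-x'|}\boldsymbol\Delta(x').\tag{17}$$
For $\delta\le1$, cover $D$ by at most $c\delta^{-d}$ disjoint half-open cubes $Q$ of side $\delta$, with centres $x_Q$.

*Step 1: quadrature.* Take $\delta=\mu/(b\sqrt{dp})$ and
$$\mathbf L=\sum_Q\boldsymbol\Delta(x_Q)\otimes S[\mathbf 1_Q].$$
Then (17) gives (4), which proves (i).

Put $\epsilon=1/(40d)$. If $\lambda<2J^2\mu/\epsilon^2$, then (i) already implies (15). From now on let $\lambda\ge2J^2\mu/\epsilon^2$, and choose
$$\tau=\frac{\epsilon\lambda}J,\qquad\beta=\frac{\epsilon\tau}J,\qquad n=\Big\lceil\sqrt{\lambda/\mu}\,\Big\rceil,\qquad\delta=\frac\beta{6b^2\sqrt p}.$$
Since $\mu\ge\log2$ and $\lambda\le\sqrt p$, we have
$$1\le\beta\le\tfrac\tau2,\quad n\ge3,\quad\delta\le1,\quad Jn\le3\epsilon\lambda,\quad\mu\le\epsilon\lambda,\quad p\ge J/\epsilon.\tag{18}$$

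*Step 2: perturbation of the factors.* Fix $Q$ and write $x=x_Q+\delta z$ with $z\in[-\frac12,\frac12]^d$. For $k\le J$ and $|\theta|\le Y:=b+3\sqrt p$, consider
$$\phi(z)=\theta\psi_k(x)-\tfrac12\psi_k(x)^2.$$
As $|\theta-\psi_k|\le5b\sqrt p$, its gradient and Hessian are bounded on $\mathbb R^d$ by $6b^2\sqrt p\,\delta=\beta$. Lemma 4.2 provides positive coefficients $a_{k\alpha}(\theta)$, which are continuous in $\theta$. Define positive semidefinite matrices $A_{k\alpha}$ by
$$\langle A_{k\alpha}v,v\rangle=e^{-\tau|\alpha|^2/(2n^2)}\,\mathbb E\big[\mathbf 1_{|\theta|\le Y}\,a_{k\alpha}(\theta)v(\theta)^2\big],$$
and put
$$\tilde\Delta_k(z)=e^{-\tau|z|^2/2}\sum_\alpha e^{\tau\alpha\cdot z/n}A_{k\alpha},\qquad\tilde{\boldsymbol\Delta}_Q(z)=\bigotimes_{k\le J}\tilde\Delta_k(z)\otimes\bigotimes_{J<k\le K}\Delta(\psi_k(x_Q)).\tag{19}$$

By Lemmas 4.2 and 2.3(ii), with $\eta=7d\epsilon(1+\mu)/J$,
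$$(1-2e^{-p/2})e^{-\eta}\Delta(\psi_k(x))\preceq\tilde\Delta_k(z)\preceq e^\eta\Delta(\psi_k(x)).$$
By (18), $-\log(1-2e^{-p/2})\le8/p\le8\epsilon/J$. By Lemma 2.3(i), freezing the modes $k>J$ costs a factor whose logarithm is at most $\sqrt{dp}\,\delta\sum_{J<k\le K}b_k\le d\epsilon$. The logarithmic errors add up to at most
$$7d\epsilon(1+\mu)+8\epsilon+d\epsilon\le39d\epsilon\mu\le\mu.$$
Therefore
$$C^{-1}\boldsymbol\Delta(x)\preceq\tilde{\boldsymbol\Delta}_Q(z)\preceq C\boldsymbol\Delta(x),\tag{20}$$
and the matrix
$$\mathbf L=\sum_Q\int_{Q\cap D}m(x)\,\tilde{\boldsymbol\Delta}_Q(z)\otimes B(x)\,dx\tag{21}$$
satisfies (4).

*Step 3: exact interpolation.* Put $\bar n=4Jn$. By (19), the entries of $\tilde{\boldsymbol\Delta}_Q(z)$ belong to the $d$-fold tensor product of
$$\mathcal E=\operatorname{span}\{t\mapsto e^{-J\tau t^2/2+\tau lt/n}:\ l\in\mathbb Z,\ |l|\le2Jn\},\qquad\dim\mathcal E=\bar n+1.$$
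For the nodes $t_i=-\frac12+i/\bar n$, $0\le i\le\bar n$, define
$$\chi_i(t)=e^{-J\tau(t^2-t_i^2)/2}\prod_{l\ne i}\frac{\sinh(\tau(t-t_l)/(2n))}{\sinh(\tau(t_i-t_l)/(2n))}.$$
These functions lie in $\mathcal E$ and satisfy $\chi_i(t_l)=\delta_{il}$, so they form its Lagrange basis.

For $\mathbf i\in\{0,\dots,\bar n\}^d$ let $z_{\mathbf i}=(t_{i_1},\dots,t_{i_d})$ and $\chi_{Q,\mathbf i}(x)=\mathbf 1_Q(x)\prod_{l=1}^d\chi_{i_l}(z_l)$. Then (21) becomes
$$\mathbf L=\sum_Q\sum_{\mathbf i}\tilde{\boldsymbol\Delta}_Q(z_{\mathbf i})\otimes S[\chi_{Q,\mathbf i}].\tag{22}$$
Each term is an elementary tensor. Their number is at most
$$c\,\delta^{-d}(4Jn+1)^d\le c'\Big(\frac{J^2\sqrt p}\lambda\Big)^d\Big(J\sqrt{\frac\lambda\mu}\Big)^d=c'J^{3d}\Big(\frac p{\mu\lambda}\Big)^{d/2}.$$

*Step 4: size of the terms.* We have $|r|\le|\sinh r|\le|r|e^{|r|}$ and
$$\prod_{l\ne i}|t_i-t_l|=\frac{i!\,(\bar n-i)!}{\bar n^{\bar n}}\ge(2e)^{-\bar n}.$$
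For $|t|\le\frac12$, these bounds and (18) give
$$|\chi_i(t)|\le\exp\big(\tfrac18J\tau+2J\tau+8Jn\big)\le e^{27\epsilon\lambda}.$$
By (20), (17) and (18), for every $x\in Q$,
$$0\preceq\tilde{\boldsymbol\Delta}_Q(z_{\mathbf i})\preceq e^{\mu+2b\sqrt{dp}\,\delta}\boldsymbol\Delta(x)\preceq e^{2d\epsilon\lambda}\boldsymbol\Delta(x).$$
Take the tensor product with $m(x)|\chi_{Q,\mathbf i}(x)|B(x)$ and integrate over $Q\cap D$. This shows that every term of (22) satisfies (6) with the constant $e^{29d\epsilon\lambda}\le e^\lambda\le\Lambda$. ∎

**Remark 4.3.** For a fixed $C\in(1,2)$ and $\Lambda\ge2$, the orders are the same as for $C=2$, with constants depending on $C$. The lower bound follows by monotonicity. For the upper bound, use the given $C$ in the quadrature of part (i), and run the rest of the proof with $\mu=\log2$ and $\epsilon=(\log C)/(40d)$.

### 4.2 Gaussian covariance on a cuboid

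For rapidly decaying modes, the factor $J^{3d}$ in (15) can be bounded independently of $K$. In the next statement the Gaussian covariance is prescribed for $\gamma$, whereas in [7] it is prescribed for $\kappa$.

**Corollary 4.4.** *Let $D$ be a cuboid, let $\gamma$ have the covariance $\sigma^2\exp(-a^2|x-x'|^2)$ with $\sigma,a>0$, and use its Karhunen–Loève modes. Let Assumption 2 hold, let $K\ge K_0$, and let $2\le C\le\min\{\Lambda,e^{\sqrt p}\}$. Then*
$$c\Big(\frac p{\mu\lambda}\Big)^{d/2}\le R(C,\Lambda)\le c'\Big(\frac p{\mu\lambda}\Big)^{d/2}\log^{3d^2}(2+\lambda).$$
*For $\Lambda=C$ the logarithmic factor can be omitted. The constants $K_0,c,c'$ depend only on $D$, $\sigma$ and $a$.*

*Proof.* The lower bound follows from Theorem 3.1 and Proposition 3.4.

For an analytic covariance, the eigenvalues satisfy $\lambda_k'\le c\exp(-c''k^{1/d})$, and the $L^2$-normalised eigenfunctions have $C^2(D)$-norm at most $c_s(\lambda_k')^{-s}$ for every $s>0$ [14, Subsections 2.2 and 2.3]. Take $s=1/4$, multiply by $\sqrt{\lambda_k'}$, and apply a bounded extension operator from $C^2(D)$ to $\mathbb R^d$. This gives Assumption 3 with $b_k\le c\exp(-c''k^{1/d}/4)$ and with $b$ independent of $K$.

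Now apply Theorem 4.1(ii) with $J=\min\{K,\lceil c\log^d(2+\lambda)\rceil\}$ for a sufficiently large $c$. For $\Lambda=C$, apply Theorem 4.1(i). ∎

We do not know whether the logarithmic factor is necessary.

### 4.3 Comparison with the tensor train format

The large terms in (22) come only from the interpolation. A tensor train does not need that step.

**Corollary 4.5.** *Let Assumption 3 hold and let $2\le C\le e^{\sqrt p}$. Then some $\mathbf L$ satisfying (4) has a positive TT representation with all ranks at most*
$$c\,K^{3d}\big(\sqrt p/\log C\big)^{d/2}.$$
*If Assumptions 1 and 2 hold as well, every canonical representation with positive semidefinite terms of a matrix satisfying (4) has rank at least*
$$c'\big(\sqrt p/\log C\big)^{d}.$$

*Proof.* Run the proof of Theorem 4.1(ii) with $\Lambda=\infty$ and $J=K$. If it ends with the quadrature, use $Q$ as the summation index on every edge of the train. Otherwise, expanding (21) gives
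$$\mathbf L=\sum_Q\sum_{\alpha_1,\dots,\alpha_K}A_{1\alpha_1}\otimes\dots\otimes A_{K\alpha_K}\otimes S\Big[\mathbf 1_Q\,e^{-K\tau|z|^2/2+\tau(\alpha_1+\dots+\alpha_K)\cdot z/n}\Big],$$
where the $A_{k\alpha}$ depend on $Q$. Use $(Q,\alpha_1+\dots+\alpha_k)$ as the index $i_k$. All blocks are positive semidefinite, and $i_k$ takes no more values than (22) has terms.

The second statement is Theorem 3.1 with $\Lambda=C$. ∎

**Remark 4.6.**

1. For fixed $K$, the canonical rank without cancellation is at least a constant times the square of these TT ranks. Moreover, for $\Lambda=\infty$ and fixed $C$, every matricisation of (22) has rank $O(p^{d/4})$. The exponent $d/2$ therefore cannot be obtained from the ranks of matricisations alone.
2. For $K=1$ a tensor train is a canonical representation, so $O(p^{d/4})$ positive semidefinite terms suffice. Some hypothesis on several modes, such as Assumption 1, is thus needed in Theorem 3.1. We do not claim that $4d$ is the smallest possible number of modes.
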